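# A Short Proof of the Bit Complexity Lower Bound for Knowledge Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge capacity is measured by converting a language model's cross-entropy losses into a number of stored *bits*. The conversion rests on a theorem of Allen-Zhu and Li, which bounds model size from below by three terms: one for names, one for values, and one for the hidden sets from which values are drawn. We obtain **all three terms at once, from the probability of the dataset and one use of Jensen's inequality**.

The proof also sharpens the statement:

- The first-chunk loss, which the original bound subtracts, can be deleted, and the error term becomes explicit.
- The original $o(KD)$ error cannot be uniform in all hyperparameters: it fails when names and values are both extremely long. We locate this boundary up to a constant factor and prove the theorem on the valid side of it.

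# 1 Introduction

Allen-Zhu and Li [1] found that well-trained transformers hold about 2 bits of knowledge per parameter. Their measuring device is a lower bound [1, Theorem 3.2] on the size of any model that reaches given losses on a random knowledge base. Later studies use bounds of the form "entropy minus loss" for uniformly random tokens or labels [6, 9], for independent facts with known distributions [4], and for questions whose admissible answers are known in advance [5]. Such bounds have short proofs. The data of [1] are harder, because the values share hidden random *diversity sets* and are therefore dependent. We know of no proof of the three-term bound other than the original.

That proof recodes the dataset as a long sequence of independent ranks and applies a sequential counting lemma. It builds three families of predictors, one for each term. The predictors for the diversity sets query the model on random names, and their analysis needs a third loss and a Chernoff bound. This raises a question: *must the diversity sets be predicted at all?*

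They need not be. We average them out and look only at the visible data.

**One Count.** A prescribed string belongs to a random $D$-element subset of $T^L$ strings with probability $D/T^L$. Each *distinct* string appearing under an attribute therefore contributes a factor of at most $D/T^L$ to the probability of the dataset. With $K$ attributes, nearly $KD$ such strings appear on average. This accounts for the whole diversity term $KD\log(T^L/D)$.

The tools are classical. Summing likelihoods over a model class comes from universal coding [8], and the resulting tail bound is Barron's no-hypercompression inequality [2, 3]. A two-part code plays the same role for uniform labels in [9]. Paying once per distinct symbol is the idea behind the dictionary and pattern decomposition of [7]. Our contribution is to show that these ideas give the three-term bound directly, and to determine its range of validity.

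**Our results.**

- SECTION 3: THE LOWER BOUND.
  - THEOREM 3.1: A non-asymptotic three-term bound holds for all hyperparameters, without the first-chunk loss.
  - COROLLARIES 3.2+3.3: The theorem of [1] and its no-error case follow.
  - PROPOSITION 3.4: The asymptotic form is false if names and values may both be arbitrarily long.
- SECTION 4: THE CAPACITY RATIO.
  - COROLLARY 4.1: The bound also holds, with high probability, for a single training run.

*Remark* 1.1 (scope). The theorem of [1] fixes $K$, assumes $N\ge\Omega(D\log N)$ for the number $N$ of people, and leaves the growth of the other hyperparameters unstated. We prove it under that same assumption whenever names *or* value chunks can be written in $\mathrm{poly}(N)$ bits. Remark 3.5 describes the full range. Some restriction of this kind is unavoidable in any proof, by Proposition 3.4.

# 2 Preliminaries

We use the setting of [1]. Logarithms are natural unless marked otherwise; dividing an inequality by $\log 2$ converts it to bits.

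## 2.1 Knowledge

Fix a pool $\mathcal N_0$ of $N_0$ names, a set $\mathcal A$ of $K$ attributes, and an alphabet $\mathcal T$ of $T$ tokens. A *chunk* is an element of $\mathcal T^L$, and a *value* is a sequence of $C$ chunks. All hyperparameters are positive integers, with $N<N_0$ and $D<T^L$.

**Definition 2.1** (bioD data [1]). *A $\mathsf{bioD}(N,K,C,D,L,T)$ dataset is sampled as follows, with fresh randomness for every choice.*

1. *Pick a uniform $N$-element set $\mathcal N\subset\mathcal N_0$.*
2. *For each $a\in\mathcal A$, pick a uniform $D$-element diversity set $\mathcal D_a\subset\mathcal T^L$.*
3. *For each $(n,a)\in\mathcal N\times\mathcal A$, pick a uniform value $v^\star(n,a)\in(\mathcal D_a)^C$.*

*The dataset $\mathcal Z$ consists of the triples $(n,a,v^\star(n,a))$.*

Let $U_a$ be the number of distinct chunks appearing in $\mathcal Z$ under attribute $a$, and put

$$U=\sum_{a\in\mathcal A}U_a,\qquad \lambda=\log\frac{T^L}{D},\qquad \varepsilon_s=\Big(1-\frac1D\Big)^{sC}\le e^{-sC/D}.$$

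A given element of $\mathcal D_a$ is missed by $s$ given people with probability $\varepsilon_s$. By linearity of expectation,

$$\mathbb E[U]=(1-\varepsilon_N)KD. \tag{2.1}$$

## 2.2 Models and Losses

A model has a finite set $\mathcal W$ of parameter settings. Each $w\in\mathcal W$ determines a distribution $p_w(\cdot)$ of generated names and, for each $(n,a)$, a distribution $p_w(\cdot\mid n,a)$ of generated values. These are the output laws of the generators $F^\top$ and $F^\perp$ of [1], and they may give mass to malformed outputs. Write $p^{(1)}_w(\cdot\mid n,a)$ for the law of the first generated chunk.

Training produces $W\in\mathcal W$. We allow **any joint distribution** of $(\mathcal Z,W)$ in which $\mathcal Z$ follows Definition 2.1. This includes the deterministic training $W=W(\mathcal Z)$ of [1]. The losses are

$$\begin{aligned}
\mathbf{loss}_{name}&=-\frac1N\sum_{n\in\mathcal N}\log p_W(n),\\
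\mathbf{loss}_{value}&=-\frac1{NK}\sum_{n\in\mathcal N,\,a\in\mathcal A}\log p_W(v^\star(n,a)\mid n,a),\\
\mathbf{loss}_{value1}&=-\frac1{NK}\sum_{n\in\mathcal N,\,a\in\mathcal A}\log p^{(1)}_W(v_1^\star(n,a)\mid n,a).
\end{aligned}$$

We call the sum of the name term and the value term the *score*:

$$S=N\log\frac{N_0-N}{e^{\mathbf{loss}_{name}}}+NK\log\frac{D^C}{e^{\mathbf{loss}_{value}}}.$$

The score is bounded above. It may equal $-\infty$, in which case $e^S=0$.

# 3 Bit Complexity Lower Bound

**Theorem 3.1** (bit complexity lower bound). *Every model satisfies*

$$\log|\mathcal W|\ \ge\ \mathbb E\Big[N\log\frac{N_0-N}{e^{\mathbf{loss}_{name}}}+NK\log\frac{D^C}{e^{\mathbf{loss}_{value}}}\Big]+KD\log\frac{T^L}{D}-\eta KD, \tag{3.1}$$

*where one may take*

*(a) $\eta=\varepsilon_N\log(T^L/D)$, for all hyperparameters; or*

*(b) $\eta=\varepsilon_{N-1}N(1+\log N_0+KC\log D)$, if $N\ge2$ and $NKD\,\varepsilon_{N-1}\le1$.*

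Part (a) is the main statement. For the ranges $L\le50$ and $T\le40{,}000$ explored in [1], it gives $\eta<2\cdot10^{-6}$ once $NC\ge20D$. Part (b) is a supplement whose error does not depend on $T$ or $L$.

**Corollary 3.2** (the form in [1, Theorem 3.2]). *Let $N\to\infty$ with $N\ge cD\log N$ for a constant $c>0$. The other hyperparameters may vary with $N$, provided that either*

*(a) $\log T^L=o(e^{NC/D})$; or*

*(b) $c\ge3$ and $K+\log N_0\le e^{NC/(4D)}$.*

*Then, uniformly over models,*

$$\log|\mathcal W|\ge\mathbb E\Big[N\log\frac{N_0-N}{e^{\mathbf{loss}_{name}}}+NK\log\frac{D^C}{e^{\mathbf{loss}_{value}}}+KD\log\frac{T^L-D}{De^{(1+o(1))\mathbf{loss}_{value1}}}\Big]-o(KD). \tag{3.2}$$

*This remains true with $\mathbf{loss}_{value1}$ replaced by $0$.*

Since $e^{NC/D}\ge N^c$, condition (a) holds for every $c>0$ when $L\log T=N^{o(1)}$. It holds for every $c>r$ when $L\log T\le N^r$.

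If we set aside the datasets that leave a chunk unused, lengths play no role.

**Corollary 3.3** (full-usage and no-error cases). *If $D\varepsilon_N\le1/2$, which holds for large $N$ when $N\ge D\log N$, then*

$$\log|\mathcal W|\ge\mathbb E[S\mid U=KD]+KD\log\frac{T^L}{D}-2\varepsilon_NKD.$$

*In particular, if $\mathbf{loss}_{name}=\log N$ and $\mathbf{loss}_{value}=0$ on every dataset, then*

$$\log|\mathcal W|\ge N\log\frac{N_0-N}{N}+NKC\log D+KD\log\frac{T^L}{D}-2\varepsilon_NKD.$$

For the unconditional expectation, lengths do matter.

**Proposition 3.4** (the error term is needed). *Let $J=\min\{N_0,T^L\}$. If $KD\le N$ and $J\ge2N^2$, some model with deterministic training has $\mathbf{loss}_{value1}\le\log D$ on every dataset and*

$$\log|\mathcal W|\le\mathbb E[S]+KD\log\frac{T^L}{D}-\big(\varepsilon_N\log J-3\log N-3\big)KD.$$

*Consequently, (3.2) fails whenever $N\to\infty$, $KD\le N$ and $\varepsilon_N\log J/\log N\to\infty$.*

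*Remark* 3.5 (why this is the full range). Fix $K$, as in [1], and let $D\ge2$ and $N\ge3D\log N$.

- If $NC\ge5D\log\log J$, then (3.2) **holds**. Use Corollary 3.2(a) when $J=T^L$, and Corollary 3.2(b) when $J=N_0$.
- If $NC\le\frac12D\log\log J$, then (3.2) **fails**. Indeed $\varepsilon_N\ge4^{-NC/D}$, so $\varepsilon_N\log J\ge(e^2/4)^{NC/D}\ge N$.

Only a constant factor separates the two cases. When $\log J\le\mathrm{poly}(N)$, the first case follows from $N\ge\Omega(D\log N)$ with a large enough constant.

*Remark* 3.6 (why lengths do not appear in [1]). The estimate (F.3) of [1] is derived on a high-probability event and then used inside an expectation over all datasets. The model of Proposition 3.4 gains its advantage on datasets with an unused chunk, which lie outside that event.

**Proof idea.** Three obstacles are identified in [1]: the model is imperfect, the names must be learned, and the values are dependent. We handle them together by comparing two probabilities of the same data, the model's and the true one. The model's probability is expressed exactly by its losses. The true probability is an explicit product, in which the dependence enters only through the counts $U_a$. Their ratio has expectation at most $|\mathcal W|$. Appendix A proves Theorem 3.1 and its corollaries, and Appendix B proves Proposition 3.4.

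# 4 Capacity Ratio

An experiment observes the losses on one dataset, whereas Theorem 3.1 concerns their mean. For a model $F$ with $P$ parameters, the capacity ratio of [1, Definition 4.1] is, in our notation,

$$R(F)=\frac{S+N\log\frac{N_0}{N_0-N}+KD(\lambda-\mathbf{loss}_{value1})}{P\log2}.$$

The same argument controls this observed quantity.

**Corollary 4.1** (single run). *Suppose each parameter has $B$ bits, and let $0<\beta<1$. With probability at least $1-\beta-KD\varepsilon_N$,*

$$R(F)\le B+\frac1P\Big(\log_2\frac1\beta+N\log_2\frac{N_0}{N_0-N}\Big).$$

# 5 Conclusion

The name, value and diversity terms of the bit complexity lower bound come from three factors in the probability of one dataset. Once that probability is written down, no predictor has to be built and no concentration inequality is needed. For measurement, this means that two losses suffice: the value loss already charges a model for not knowing the diversity sets.

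# Appendix

# A Proof of Theorem 3.1

All of our lower bounds follow from one inequality.

**Lemma A.1.** *For all hyperparameters and every model, $\ \mathbb E\big[e^{S+\lambda U}\big]\le|\mathcal W|$.*

*Proof.* List the $N$ people, each with their $K$ values, in uniformly random order. Call this list $Y$ and its distribution $\pi$.

Consider a possible list $y=(n_i,(v_{i,a})_{a\in\mathcal A})_{i\le N}$, showing $u_a$ distinct chunks under attribute $a$. For $Y$ to equal $y$, the names must match, each $\mathcal D_a$ must contain those $u_a$ chunks, and each of the $NKC$ draws must then select the prescribed chunk. Hence

$$\pi(y)=\prod_{j=0}^{N-1}\frac1{N_0-j}\cdot\prod_{a\in\mathcal A}\prod_{j=0}^{u_a-1}\frac{D-j}{T^L-j}\cdot D^{-NKC}\ \le\ \frac{e^{-\lambda\sum_a u_a}}{(N_0-N)^N\,D^{NKC}}, \tag{A.1}$$

where we used $\frac{D-j}{T^L-j}\le\frac D{T^L}=e^{-\lambda}$.

For $w\in\mathcal W$, put

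$$q_w(y)=\prod_{i=1}^N\Big(p_w(n_i)\prod_{a\in\mathcal A}p_w(v_{i,a}\mid n_i,a)\Big).$$

This is the probability of obtaining $y$ by generating $N$ names and then their values, using independent calls to the model. Thus $\sum_yq_w(y)\le1$.

By the definition of the losses, $e^S=(N_0-N)^ND^{NKC}q_W(Y)$. Combining this with (A.1),

$$\mathbb E\big[e^{S+\lambda U}\big]\le\mathbb E\Big[\frac{q_W(Y)}{\pi(Y)}\Big]\le\sum_{w\in\mathcal W}\mathbb E\Big[\frac{q_w(Y)}{\pi(Y)}\Big]=\sum_{w\in\mathcal W}\ \sum_{y:\,\pi(y)>0}q_w(y)\le|\mathcal W|.\qquad\square$$

## A.1 Warmup Example

**One shared value.** Let $K=C=D=1$, so that everyone has the same hidden value and $U=1$. Lemma A.1 and Jensen's inequality give

$$\log|\mathcal W|\ge N\log\frac{N_0-N}{e^{\mathbb E[\mathbf{loss}_{name}]}}-N\,\mathbb E[\mathbf{loss}_{value}]+\log T^L.$$

The last term is the cost of the hidden string, which we never had to recover from the model. In the general case the only change is that $U$ is random.

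## A.2 Main Proof

*Proof of Theorem 3.1(a).* By Lemma A.1, Jensen's inequality and (2.1),

$$\log|\mathcal W|\ge\mathbb E[S]+\lambda\,\mathbb E[U]=\mathbb E[S]+KD\lambda-\varepsilon_N\lambda KD.\qquad\square$$

*Proof of Corollary 3.2(a).* We have $\eta=\varepsilon_N\lambda\le e^{-NC/D}\log T^L\to0$. Since $T^L-D<T^L$ and $\mathbf{loss}_{value1}\ge0$, inequality (3.1) implies (3.2). $\square$

## A.3 Chunks of Unrestricted Length

This subsection is needed only when $\log T^L$ is comparable to $e^{NC/D}$ or larger.

*Proof of Theorem 3.1(b).* Put $t=\log|\mathcal W|-KD\lambda$ and $b=\log N_0+KC\log D$. We must show $\mathbb E[S]\le t+\eta KD$, and may assume $\mathbb E[S]$ is finite. The score is the sum over $n\in\mathcal N$ of the contributions

$$\log\big((N_0-N)p_W(n)\big)+\sum_{a\in\mathcal A}\log\big(D^Cp_W(v^\star(n,a)\mid n,a)\big)\ \le\ b.$$

Set $s=N$ if $t\ge0$, and $s=N-1$ if $t<0$. Given $(\mathcal Z,W)$, keep $s$ uniformly chosen people. Let $S'$ be the sum of their contributions, and let $G$ be the event that they use every element of every $\mathcal D_a$. By a union bound, $\delta=1-\Pr[G]\le KD\varepsilon_{N-1}\le1/N$.

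The kept people form a bioD dataset with $s$ names. The score of $W$ on it is at least $S'$, because $N_0-s\ge N_0-N$. Lemma A.1 allows any joint distribution of data and parameters, so it gives $\mathbb E[e^{S'-t}\mathbf 1_G]\le1$. From $z\le e^z-1$ we get $\mathbb E[(S'-t)\mathbf 1_G]\le\delta$. Outside $G$ we use $S'\le sb$. Therefore

$$\frac sN\,\mathbb E[S]=\mathbb E[S']\le(1-\delta)t+\delta(1+sb).$$

Multiply by $N/s$. The coefficient $(1-\delta)N/s$ of $t$ is at most $1$ when $t\ge0$, and at least $1$ when $t<0$. In both cases,

$$\mathbb E[S]\le t+\delta N(1+b)\le t+\eta KD.\qquad\square$$

*Proof of Corollary 3.2(b).* Let $x=NC/D\ge3C\log N$. Then $D\le N\le e^{x/3}$, $C\log D\le x$ and $K+\log N_0\le e^{x/4}$. Hence

$$NKD\le e^{11x/12},\qquad N(1+\log N_0+KC\log D)\le(1+x)e^{7x/12}.$$

Both quantities tend to $0$ after multiplication by $\varepsilon_{N-1}\le e^{-(1-1/N)x}$. So Theorem 3.1(b) applies with $\eta\to0$, and (3.1) implies (3.2) as before. $\square$

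## A.4 Remaining Corollaries

*Proof of Corollary 3.3.* The counts $U_a$ are independent, and $\Pr[U_a<D]\le D\varepsilon_N\le1/2$. Thus

$$\Pr[U=KD]\ge(1-D\varepsilon_N)^K\ge e^{-2\varepsilon_NKD}.$$

Lemma A.1 gives $|\mathcal W|\ge\Pr[U=KD]\,e^{KD\lambda}\,\mathbb E[e^S\mid U=KD]$. Take logarithms and apply Jensen's inequality. In the no-error case, $S$ is the constant $N\log\frac{N_0-N}N+NKC\log D$. $\square$

*Proof of Corollary 4.1.* By Lemma A.1 and Markov's inequality, $S+\lambda U\le\log(|\mathcal W|/\beta)$ with probability at least $1-\beta$. Also $U=KD$ with probability at least $1-KD\varepsilon_N$. When both events occur, the claim follows from $|\mathcal W|\le2^{BP}$ and $\mathbf{loss}_{value1}\ge0$. $\square$

# B More on the Error Term

The model below reserves space for all $KD$ chunks. When a chunk is unused, it spends the free space on a name.

*Proof of Proposition 3.4.* Partition $\mathcal N_0$ into $J$ nonempty blocks, each of size at most $2N_0/J$. Label the blocks by distinct elements of $\mathcal T^L$.

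**Parameters.** For each attribute, the model stores an integer in $\{1,\dots,D\}$ and $D$ slots, each holding an element of $\mathcal T^L$. Therefore

$$\log|\mathcal W|=K\log D+KD\log T^L\le KD\lambda+2KD\log N. \tag{B.1}$$

For attribute $a$, training stores $U_a$ and writes the chunks that appear into the first $U_a$ slots, in lexicographic order. In total, $m=KD-U<N$ slots remain. They receive the block labels of the first $m$ names of $\mathcal N$, under a fixed ordering of $\mathcal N_0$. On parameter settings that training never produces, the model may behave arbitrarily.

**Value part.** On input $(n,a)$, the model draws $C$ chunks independently and uniformly from the first $U_a$ slots of attribute $a$. So $\mathbf{loss}_{value1}\le\log D$ and $\mathbf{loss}_{value}\le C\log D$. The value term of $S$ is thus nonnegative.

**Name part.** The model picks $i\in\{1,\dots,N\}$ uniformly. If $i\le m$, it outputs a uniform name from the $i$-th stored block. Otherwise it outputs a uniform name from $\mathcal N_0$. Each of the first $m$ names then has probability at least $J/(2NN_0)$, and every other name has probability at least $(1-m/N)/N_0$. Hence

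$$S\ge N\log\Big(1-\frac N{N_0}\Big)+m\log\frac J{2N}+(N-m)\log\Big(1-\frac mN\Big)\ge-1+m\log\frac J{2N}-m.$$

The last step uses $N_0\ge2N^2$ for the first term, and $\log\frac N{N-m}\le\frac m{N-m}$ for the third. By (2.1), $\mathbb E[m]=\varepsilon_NKD$, so

$$\mathbb E[S]\ge\big(\varepsilon_N\log J-\log N-3\big)KD.$$

Together with (B.1), this proves the stated inequality.

Finally, suppose $\varepsilon_N\log J/\log N\to\infty$. Then $J\ge2N^2$ for large $N$. For our model, $\mathbf{loss}_{value1}\le\log N$ and $D\le T^L/2$, so the right side of (3.2) is at least $\mathbb E[S]+KD\lambda-O(KD\log N)$. By the inequality just proved, this exceeds $\log|\mathcal W|$ for large $N$. $\square$

# References

[1] Zeyuan Allen-Zhu and Yuanzhi Li. Physics of Language Models: Part 3.3, Knowledge Capacity Scaling Laws. *arXiv:2404.05405*, version 1, 2024. Extended abstract in *ICLR*, 2025.

[2] Andrew R. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.

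[3] Peter D. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[4] Xinran Gu, Kaifeng Lyu, Jiazheng Li, and Jingzhao Zhang. Data mixing can induce phase transitions in knowledge acquisition. In *NeurIPS*, 2025. *arXiv:2505.18091*.

[5] David Johnston, Sergio Sanz, and Nora Belrose. Examining two hop reasoning through information content scaling. *arXiv:2502.03490*, 2025.

[6] John X. Morris, Chawin Sitawarin, Chuan Guo, Narine Kokhlikyan, G. Edward Suh, Alexander M. Rush, Kamalika Chaudhuri, and Saeed Mahloujifar. How much do language models memorize? *arXiv:2505.24832*, 2025.

[7] Alon Orlitsky, Narayana P. Santhanam, and Junan Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50(7):1469–1481, 2004.

[8] Yuri M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

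[9] Shannon's Ruler: Measuring learnable structure in data. *arXiv:2612.32776*, 2026.
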